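\documentclass[9pt,shortpaper,twoside]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\mf}{\mathbf}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\thl}{\underline{\theta}}
\newcommand{\thu}{\overline{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Maximum Principle for the Distributed Dynamic \\ Outer Approximation of the Intersection of Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Sebasti\'an, Aldana-L\'opez, Arag\"u\'es, Montijano and Sag\"u\'es on the distributed tracking of the outer L\"owner-John approximation of an intersection of ellipsoids. We consider all the limits that the local estimates can have as time grows and the inputs slow down, and we select one of largest cost. Strict convexity spreads this limit to the whole network, and the first-order conditions then identify it as the global optimum. This one argument covers constant and time-varying inputs, uniformly in the inputs and under weaker assumptions on the cost. Two clauses of the published statement are false if read literally, as we show with examples. Robustness needs a rate bound that the original proof also uses, and exact recovery under constant inputs holds in the limit rather than in finite time. We prove these two clauses in corrected form and the others in full.
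\end{abstract}

\begin{IEEEkeywords}
Consensus, distributed optimization, ellipsoidal methods, maximum principle
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{hen} several sensors describe their uncertainty by ellipsoids, a natural way to fuse them is to cover their intersection with one small ellipsoid. The outer L\"owner-John method does so through a convex program \cite{Henrion2001}, which in estimation is known as covariance intersection \cite{Julier1997}. The program involves all the ellipsoids at once, whereas a node of a network only hears from its neighbors.

Sebasti\'an \emph{et al.} \cite{Sebastian2025} proposed a distributed algorithm in which every node repeatedly solves the same program for its own ellipsoid and the last estimates of its neighbors. Their main result \cite[Theorem~1]{Sebastian2025} states that the estimates stay globally feasible and bounded, and that they track the centralized solution to any prescribed accuracy if the inputs vary slowly enough.

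The proof in \cite{Sebastian2025}, the only one we know, starts with constant inputs. It establishes descent and agreement, and identifies the equilibrium through four geometric cases, with a recursion over the faces of a polytope. Time-varying inputs then take three more steps: a comparison with a nominal trajectory, a uniformity argument over initial conditions, and an invariance argument to keep the error small afterwards.

In this work, we replace that chain by the choice of a worst limit point. After discussing the ideas we build on (Sec.~\ref{sec:related}), we express the centralized problem (Sec.~\ref{sec:problem}) and the algorithm (Sec.~\ref{sec:distributed}) through a single map. The proof (Sec.~\ref{sec:analysis}) uses the continuity of this map, a Lagrange multiplier and a maximum principle. It needs no descent along trajectories, no polytope geometry, no nominal trajectory and no invariant neighborhood. Finally, two examples (Sec.~\ref{sec:examples}) show that our two corrections to the statement are necessary.

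\section{Related Work}\label{sec:related}

For constant inputs, Aldana-L\'opez \emph{et al.} \cite{Aldana2023} solve the same problem with a different, continuous-time protocol. Closer to the algorithm of \cite{Sebastian2025} is iterative covariance intersection \cite{Hlinka2014,Tamjidi2016}, where the nodes repeatedly fuse the estimates of their neighbors without reinserting their inputs. Tamjidi \emph{et al.} \cite[Proposition~1]{Tamjidi2016} use strict convexity and a Lyapunov function to argue that this iteration reaches agreement. That result concerns neither global optimality nor tracking.

In distributed optimization, constraints consensus \cite{Notarstefano2011} and cutting-plane consensus \cite{Burger2014} also combine local data with the solutions of the neighbors. Their analyses, for fixed data, show that the costs evolve monotonically, that the nodes agree, and that a point accepted by every node is optimal. The principle that uniqueness of the local optimizer forces agreement comes from this line of work, and it also appears in \cite{Sebastian2025}. We apply it backwards in time at a worst limit point, so monotonicity, which time-varying inputs destroy, is not needed.

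Our remaining tools are classical. Limit sets in which every point has a predecessor underlie LaSalle's invariance principle \cite{LaSalle1976}. Taking extreme limits under a vanishing perturbation, and then applying a maximum principle, is the idea behind relaxed limits \cite{Barles1991}. Lemma~\ref{le:cont} is an instance of Berge's maximum theorem \cite{Berge1963}, and Lemma~\ref{le:global} uses Krein's smallest positive extension, in the matrix form given by \cite{Albert1969}. The inductions for robustness and boundedness are those of \cite{Sebastian2025}, written without the weights.

\section{Problem statement}\label{sec:problem}

\textbf{Notation:} $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, with inner product $\ip{\mf{X}}{\mf{Y}}=\tr(\mf{X}\mf{Y})$ and L\"owner order $\preceq$. Its positive semi-definite and positive definite cones are $\mathbb{S}^n_+$ and $\mathbb{S}^n_{++}$. We write $\mf{X}^\dagger$ for the pseudoinverse and $\mathsf{co}$ for the convex hull. A superscript $m$ is always a sequence index. Recall that $\ip{\mf{X}}{\mf{Y}}\geq0$ for $\mf{X},\mf{Y}\in\mathbb{S}^n_+$, with equality only if $\mf{X}\mf{Y}=\mf{0}$.

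The network is an undirected graph $\mathcal{G}$ on $\cI=\{1,\dots,\mathsf{N}\}$, and $\cN_i$ consists of node $i$ and its neighbors. At instant $k\geq0$, node $i$ receives an input $\mf{P}_i[k]\in\mathbb{S}^n_{++}$. We set $\mf{A}_i[k]=\mf{P}_i[k]^{-1}$, so that the input ellipsoid is $\{\mf{y}:\mf{y}^\top\mf{A}_i[k]\mf{y}\leq1\}$, and we write $\mf{A}[k]=(\mf{A}_i[k])_{i\in\cI}$.

\begin{assumption}\label{as:bounded}
For fixed constants $0<\underline{p}\leq\overline{p}$, we have $\underline{p}\mf{I}\preceq\mf{P}_i[k]\preceq\overline{p}\mf{I}$ for all $i\in\cI$ and $k\geq0$.
\end{assumption}

The size of an ellipsoid is measured by a cost $f$.

\begin{assumption}\label{as:cost}
The function $f:\mathbb{S}^n_+\to\mathbb{R}\cup\{+\infty\}$ is continuous. The set where it is finite is either $\mathbb{S}^n_+$ or $\mathbb{S}^n_{++}$, and on that set $f$ is strictly convex and differentiable.
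\end{assumption}

This is weaker than \cite[Assumption~2]{Sebastian2025}, where $f$ must also be finite everywhere, continuously differentiable and unbounded below. Allowing the value $+\infty$ at singular matrices admits the usual costs $\log\det(\mf{Q}^{-1})$ and $\tr(\mf{Q}^{-1})$.

By a \emph{list} we mean a tuple $\mf{B}=(\mf{B}_1,\dots,\mf{B}_r)$ of matrices in $\mathbb{S}^n_+$, at least one of which is positive definite. Define
\begin{align*}
\cD(\mf{B})&=\{\mf{X}:\mf{0}\preceq\mf{X}\preceq\mf{M}\text{ for some }\mf{M}\in\mathsf{co}\{\mf{B}_1,\dots,\mf{B}_r\}\},\\
\Phi(\mf{B})&=\argmin_{\mf{X}\in\cD(\mf{B})}f(\mf{X}).
\end{align*}
The set $\cD(\mf{B})$ is compact and convex, and it contains a point of finite cost. Hence, the minimizer exists and is unique. The centralized outer L\"owner-John problem is
\begin{equation}\label{eq:prob}
\cC^*[k]=\cD(\mf{A}[k]),\qquad\mf{Q}^*[k]=\Phi(\mf{A}[k]).
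\end{equation}
In \cite{Sebastian2025} the weights that define $\mf{M}$ may add up to less than one. This gives the same sets, because raising a weight can only increase $\mf{M}$.

\section{Distributed Outer Ellipsoid Computation}\label{sec:distributed}

The algorithm of \cite{Sebastian2025} has a parameter $\thu\geq1$. Node $i$ starts from $\mf{Q}_i[0]=\mf{A}_i[0]$. For $k\geq1$, its feasible set and its estimate are
\begin{equation}\label{eq:algo}
\begin{aligned}
\cC_i[k]&=\cD\big(\mf{A}_i[k],\,(\mf{Q}_j[k-1]/\thu)_{j\in\cN_i}\big),\\
\mf{Q}_i[k]&=\Phi\big(\mf{A}_i[k],\,(\mf{Q}_j[k-1]/\thu)_{j\in\cN_i}\big).
\end{aligned}
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem~1]{Sebastian2025}}]\label{th:main}
Suppose that $\mathcal{G}$ is connected and that Assumptions~\ref{as:bounded} and \ref{as:cost} hold. Iteration \eqref{eq:algo} has the following properties.
\begin{enumerate}
\item (Robustness) If $\mf{P}_i[k]\preceq\thu\mf{P}_i[k-1]$ for all $i\in\cI$, $k\geq1$, then $\cC_i[k]\subseteq\cC^*[k]$ for all $i\in\cI$, $k\geq1$.
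\item (Boundedness) $\mf{Q}_i[k]\preceq(1/\underline{p})\mf{I}$ for all $i\in\cI$, $k\geq0$.
\item (Convergence) For every norm on $\mathbb{S}^n$ and every $\delta>0$, there are $K\geq1$ and $\varepsilon\in(0,1)$ with the following property. For all parameters $1-\varepsilon\leq\thl\leq1\leq\thu\leq1+\varepsilon$ and all inputs with
\begin{equation}\label{eq:rate}
\thl\mf{P}_i[k-1]\preceq\mf{P}_i[k]\preceq\thu\mf{P}_i[k-1],\quad i\in\cI,\ k\geq1,
\end{equation}
the estimates satisfy
$$
\|\mf{Q}_i[k]-\mf{Q}^*[k]\|\leq\delta,\quad i\in\cI,\ k\geq K.
$$
In particular, if $\thl=\thu=1$, then every $\mf{Q}_i[k]$ converges to the constant optimum $\mf{Q}^*$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{subsec:dynamic}. The constants $K$ and $\varepsilon$ depend only on $\delta$, the norm, $n$, $f$, $\mathcal{G}$, $\underline{p}$ and $\overline{p}$. The choice $\thl=1-\varepsilon$, $\thu=1+\varepsilon$ gives the tracking statement of \cite{Sebastian2025}.

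\begin{remark}\label{re:corrections}
Theorem~\ref{th:main} corrects the published wording in two places. First, item~1) is printed in \cite{Sebastian2025} without the rate bound, although its proof \cite[Lemma~2]{Sebastian2025} uses it. Second, for $\thl=\thu=1$, \cite{Sebastian2025} asserts that $\mf{Q}_i[k]=\mf{Q}^*[k]$ in finite time, although the supporting result \cite[Lemma~4]{Sebastian2025} only states a limit. Section~\ref{sec:examples} disproves both literal claims under the assumptions of \cite{Sebastian2025}.
\end{remark}

\begin{remark}\label{re:singular}
Neither set of assumptions makes $f$ monotone. For instance, for $n=2$ and $f(\mf{X})=2X_{22}-\log\det(\mf{I}+\mf{X})$, the gradient at $\diag(1,0)$ is $\diag(-1/2,1)$, so $\Phi(\mf{I})=\diag(1,0)$. Thus, the optimum can be singular and, contrary to \cite[Lemma~2, item~2)]{Sebastian2025}, it can lie outside $\mathsf{co}\{\mf{A}_i[k]\}_{i\in\cI}$. Our proof covers such costs.
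\end{remark}

\section{Convergence analysis}\label{sec:analysis}

We first establish two properties of $\Phi$ (Sec.~\ref{subsec:aux}). We then prove a maximum principle for constant inputs (Sec.~\ref{subsec:constant}) and apply it to the limits of the estimates (Sec.~\ref{subsec:dynamic}).

\subsection{Auxiliary results}\label{subsec:aux}

\begin{lemma}\label{le:cont}
Let the lists $\mf{B}^m$ converge to a list $\mf{B}$. Then, every cluster point of a sequence $\mf{X}^m\in\cD(\mf{B}^m)$ lies in $\cD(\mf{B})$, and $\Phi(\mf{B}^m)\to\Phi(\mf{B})$.
\end{lemma}
\begin{proof}
The matrices $\mf{X}$ with $\mf{0}\preceq\mf{X}\preceq\mf{M}$ are exactly those of the form $\mf{M}^{1/2}\mf{Z}\mf{M}^{1/2}$ with $\mf{0}\preceq\mf{Z}\preceq\mf{I}$; given $\mf{X}$, take $\mf{Z}=(\mf{M}^{1/2})^\dagger\mf{X}(\mf{M}^{1/2})^\dagger$. Thus, $\cD(\mf{B})=\{g(\mf{B},u):u\in\mathcal{U}\}$, where $u$ collects $\mf{Z}$ and the convex weights of $\mf{M}$, the set $\mathcal{U}$ is compact and independent of $\mf{B}$, and $g$ is continuous. The first claim follows by extracting a convergent subsequence of the parameters $u^m$. Next, let $\mf{X}$ be a cluster point of the bounded sequence $\Phi(\mf{B}^m)$. It lies in $\cD(\mf{B})$, and $f(\Phi(\mf{B}^m))\leq f(g(\mf{B}^m,u))$ yields $f(\mf{X})\leq f(g(\mf{B},u))$ for all $u\in\mathcal{U}$. Hence, $\mf{X}=\Phi(\mf{B})$.
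\end{proof}

The next lemma says that a feasible matrix that no single input can improve is optimal. It uses two textbook facts.
\begin{itemize}
\item \emph{Lagrange multipliers} \cite[Sec.~8.3]{Luenberger1969}. Let $\varphi:\mathcal{Z}\to\mathbb{R}$ and $G:\mathcal{Z}\to\mathbb{S}^n$ be affine on a convex set $\mathcal{Z}$, with $G\succ\mf{0}$ at some point. If $\varphi\leq c$ wherever $G\succeq\mf{0}$, then some $\mf{Y}\succeq\mf{0}$ satisfies $\varphi+\ip{\mf{Y}}{G}\leq c$ on all of $\mathcal{Z}$.
\item \emph{Schur complements} \cite{Albert1969}. A symmetric matrix $\left(\begin{smallmatrix}\mf{U}&\mf{V}\\\mf{V}^\top&\mf{W}\end{smallmatrix}\right)$ is positive semi-definite if and only if $\mf{U}\succeq\mf{0}$, $\mf{U}\mf{U}^\dagger\mf{V}=\mf{V}$ and $\mf{W}\succeq\mf{V}^\top\mf{U}^\dagger\mf{V}$.
\end{itemize}

\begin{lemma}\label{le:global}
Let $\mf{A}=(\mf{A}_i)_{i\in\cI}$ have positive definite entries, and let $\mf{Q}\in\cD(\mf{A})$. If $\mf{Q}=\Phi(\mf{A}_i,\mf{Q})$ for all $i\in\cI$, then $\mf{Q}=\Phi(\mf{A})$.
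\end{lemma}
\begin{proof}
Put $\mf{H}=-\nabla f(\mf{Q})$ and $c=\ip{\mf{H}}{\mf{Q}}$. By convexity, $\mf{Q}$ minimizes $f$ over a convex set containing it if and only if $\ip{\mf{H}}{\mf{X}}\leq c$ on that set. This inequality holds on each $\cD(\mf{A}_i,\mf{Q})$, and we must prove it on $\cD(\mf{A})$.

Apply the multiplier rule to $\varphi=\ip{\mf{H}}{\mf{X}}$ and $G=\mf{M}-\mf{X}$ on the pairs $(\mf{X},\mf{M})\in\mathbb{S}^n_+\times\mathsf{co}\{\mf{A}_i,\mf{Q}\}$, noting that $G\succ\mf{0}$ at $(\mf{0},\mf{A}_i)$. It gives $\mf{Y}_i\succeq\mf{0}$ with $\ip{\mf{H}-\mf{Y}_i}{\mf{X}}+\ip{\mf{Y}_i}{\mf{M}}\leq c$ for all these pairs. Scaling $\mf{X}$ up, and then taking $\mf{X}=\mf{0}$, we obtain
$$
\mf{Y}_i\succeq\mf{H},\qquad\ip{\mf{Y}_i}{\mf{A}_i}\leq c,\qquad\ip{\mf{Y}_i}{\mf{Q}}\leq c.
$$
The first and last relations force $(\mf{Y}_i-\mf{H})\mf{Q}=\mf{0}$.

We claim that a single matrix $\mf{Y}\succeq\mf{0}$ satisfies $\mf{H}\preceq\mf{Y}\preceq\mf{Y}_i$ for all $i$. This finishes the proof, since for $\mf{X}\in\cD(\mf{A})$ it gives
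$$
\ip{\mf{H}}{\mf{X}}\leq\ip{\mf{Y}}{\mf{X}}\leq\max_i\ip{\mf{Y}}{\mf{A}_i}\leq\max_i\ip{\mf{Y}_i}{\mf{A}_i}\leq c.
$$
If $\mf{Q}$ is invertible, then every $\mf{Y}_i$ equals $\mf{H}$ and the claim is clear.

Otherwise, use an orthonormal basis adapted to $\operatorname{range}\mf{Q}\oplus\ker\mf{Q}$. Each $\mf{Y}_i$ has the same upper blocks $\mf{U},\mf{V}$ as $\mf{H}$. Let $\mf{Y}$ be the symmetric matrix with these upper blocks and lower right block $\mf{V}^\top\mf{U}^\dagger\mf{V}$ (so $\mf{Y}=\mf{0}$ if $\mf{Q}=\mf{0}$). By the Schur criterion, $\mf{0}\preceq\mf{Y}\preceq\mf{Y}_i$ for all $i$. Since $\mf{Q}\preceq\sum_i\lambda_i\mf{A}_i$ for some convex weights $\lambda_i$,
$$
c=\ip{\mf{Y}}{\mf{Q}}\leq\sum_i\lambda_i\ip{\mf{Y}}{\mf{A}_i}\leq\sum_i\lambda_i\ip{\mf{Y}_i}{\mf{A}_i}\leq c.
$$
Hence, $\ip{\mf{Y}_i-\mf{Y}}{\mf{A}_i}=0$ for an index with $\lambda_i>0$. As $\mf{A}_i$ is invertible, $\mf{Y}=\mf{Y}_i\succeq\mf{H}$, which proves the claim.
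\end{proof}

\subsection{Constant inputs}\label{subsec:constant}

The maximum principle concerns sets of estimates in which every element is produced from other elements by one step of the algorithm, with constant inputs and $\thu=1$.

\begin{lemma}\label{le:max}
Let $\mathcal{G}$ be connected, and let $\mf{A}=(\mf{A}_i)_{i\in\cI}$ have positive definite entries. Let $\Omega_i\subseteq\cD(\mf{A})$, $i\in\cI$, be nonempty compact sets such that every $\mf{X}\in\Omega_i$ can be written as
\begin{equation}\label{eq:pred}
\mf{X}=\Phi\big(\mf{A}_i,(\mf{X}_j)_{j\in\cN_i}\big)\quad\text{with }\mf{X}_j\in\Omega_j.
\end{equation}
Then, $\Omega_i=\{\Phi(\mf{A})\}$ for all $i\in\cI$.
\end{lemma}
\begin{proof}
Let $\mf{Q}$ maximize $f$ over $\Omega=\bigcup_i\Omega_i$. Take any $i$ with $\mf{Q}\in\Omega_i$, and write $\mf{Q}$ as in \eqref{eq:pred}. Each $\mf{X}_j$ is feasible for that program and satisfies $f(\mf{X}_j)\leq f(\mf{Q})$. The minimizer is unique, so $\mf{X}_j=\mf{Q}$. Therefore, $\mf{Q}=\Phi(\mf{A}_i,\mf{Q})$, and $\mf{Q}\in\Omega_j$ for all $j\in\cN_i$. By connectivity, this reasoning reaches every node, and Lemma~\ref{le:global} gives $\mf{Q}=\Phi(\mf{A})$. Every element of $\Omega$ lies in $\cD(\mf{A})$ and has cost at most $f(\mf{Q})$, so it also equals $\Phi(\mf{A})$.
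\end{proof}

\subsection{Dynamic inputs}\label{subsec:dynamic}

We now prove Theorem~\ref{th:main}. The set $\cD(\mf{B})$ is convex and, with any $\mf{M}$, it contains every $\mf{X}$ such that $\mf{0}\preceq\mf{X}\preceq\mf{M}$. Consequently,
\begin{equation}\label{eq:hull}
\cD(\mf{B}')\subseteq\cD(\mf{B})\quad\text{if all entries of $\mf{B}'$ lie in $\cD(\mf{B})$.}
\end{equation}

\textbf{Item 1)}: Inverting the rate bound gives $\mf{A}_j[k-1]/\thu\preceq\mf{A}_j[k]$, so $\cC^*[k-1]/\thu\subseteq\cC^*[k]$. Suppose that $\mf{Q}_j[k-1]\in\cC^*[k-1]$ for all $j$, as is the case for $k=1$. Then, all entries of the list in \eqref{eq:algo} lie in $\cC^*[k]$. By \eqref{eq:hull}, $\mf{Q}_i[k]\in\cC_i[k]\subseteq\cC^*[k]$, which closes the induction.

\textbf{Item 2)}: The set $\cD(\mf{I}/\underline{p})$ contains every $\mf{A}_i[k]$, and division by $\thu\geq1$ maps it into itself. By \eqref{eq:hull} and induction, it contains every $\mf{Q}_i[k]$.

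\textbf{Item 3)}: Call a \emph{run} a choice of parameters $0<\thl\leq1\leq\thu$ and of inputs satisfying Assumption~\ref{as:bounded} and \eqref{eq:rate}, together with the resulting estimates. Suppose that the claim fails for some $\delta$. Then, there is a sequence of runs, indexed by $m$, and of instants $k_m$ with
\begin{gather}
\max_{i\in\cI}\|\mf{Q}^m_i[k_m]-\Phi(\mf{A}^m[k_m])\|>\delta,\label{eq:bad}\\
\thl^m\to1,\quad\thu^m\to1,\quad k_m\to\infty,\quad\mf{A}^m[k_m]\to\mf{A}.\label{eq:seq}
\end{gather}
The last limit is obtained by passing to a subsequence. Assumption~\ref{as:bounded} allows this and makes the entries of $\mf{A}$ positive definite.

Fix this $\mf{A}$. Let $\Omega_i$ be the set of cluster points of $\mf{Q}^m_i[k_m]$ along \emph{all} sequences of runs and instants that satisfy \eqref{eq:seq}. It is nonempty and bounded by item~2), and closed by a diagonal argument. Moreover, $\Omega_i\subseteq\cD(\mf{A})$ by item~1) and Lemma~\ref{le:cont}.

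To check \eqref{eq:pred}, take $\mf{X}\in\Omega_i$ and a sequence satisfying \eqref{eq:seq} with $\mf{Q}^m_i[k_m]\to\mf{X}$. Inverting \eqref{eq:rate} gives
$$
\thl^m\mf{A}^m_j[k_m]\preceq\mf{A}^m_j[k_m-1]\preceq\thu^m\mf{A}^m_j[k_m],\quad j\in\cI,
$$
so \eqref{eq:seq} also holds for the instants $k_m-1$. Thus, along a subsequence, $\mf{Q}^m_j[k_m-1]\to\mf{X}_j\in\Omega_j$ for every $j$. By Lemma~\ref{le:cont}, the limit of \eqref{eq:algo} is \eqref{eq:pred}.

Lemma~\ref{le:max} now gives $\Omega_i=\{\Phi(\mf{A})\}$. Hence, along the original sequence, $\mf{Q}^m_i[k_m]\to\Phi(\mf{A})$ for every $i$. Since $\Phi(\mf{A}^m[k_m])\to\Phi(\mf{A})$ by Lemma~\ref{le:cont}, this contradicts \eqref{eq:bad}. Finally, a run with $\thl=\thu=1$ meets the hypothesis of item~3) for every $\delta$, so its estimates converge to $\mf{Q}^*$. \hfill$\square$

\section{Illustrative examples}\label{sec:examples}

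We justify the two corrections of Remark~\ref{re:corrections}. Both examples use $f(\mf{Q})=-\log\det(\mf{I}+\mf{Q})$. On $\mathbb{S}^n_+$, this cost is smooth, strictly convex, unbounded below and bounded on compact sets, so it satisfies all of \cite[Assumption~2]{Sebastian2025}.

\subsection{Constant inputs}\label{subsec:static_example}

Let $\mathcal{G}$ be the path with edges $(1,2),(2,3),(3,4)$, let $\thu=1$, and take the constant inputs
$$
\mf{A}_1=\begin{pmatrix}5&0\\0&1\end{pmatrix},\quad
\mf{A}_2=\mf{A}_3=\begin{pmatrix}3&1\\1&3\end{pmatrix},\quad
\mf{A}_4=\begin{pmatrix}1&0\\0&5\end{pmatrix}.
$$

\begin{proposition}
In this example, $\mf{Q}_i[k]\neq\mf{Q}^*$ for all $i\in\cI$ and $k\geq0$.
\end{proposition}
\begin{proof}
Identify $(x,y)\in\mathbb{R}^2$ with $\left(\begin{smallmatrix}3+x&y\\y&3-x\end{smallmatrix}\right)$, whose cost is $-\log(16-x^2-y^2)$. The inputs become $(2,0)$, $(0,1)$, $(0,1)$ and $(-2,0)$. This $f$ is strictly decreasing in the L\"owner order. Hence, $\Phi$ maps a list of such points to the point of least Euclidean norm in their convex hull. In particular, $\mf{Q}^*$ is the origin, which differs from every initial estimate.

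We show by induction that, for $k\geq1$, every $\mf{Q}_i[k]$ has norm at most $1$ and ordinate $y>0$. The list in \eqref{eq:algo} has two properties: (i) it contains a point of norm at most $1$, and (ii) all its points have $y>0$, except possibly for copies of just one of the points $(\pm2,0)$. For $k=1$, this is because each $\cN_i$ contains $2$ or $3$, and none contains both $1$ and $4$. For $k\geq2$, it follows from the induction hypothesis, since only $\mf{A}_i$ can be an exception. By (i), $\mf{Q}_i[k]$ has norm at most $1$. By (ii), any point of the convex hull with $y\leq0$ has norm $2$. Therefore, $\mf{Q}_i[k]$ has $y>0$.
\end{proof}

The same proof applies to $\log\det(\mf{Q}^{-1})$ and $\tr(\mf{Q}^{-1})$, which equal $-\log(9-x^2-y^2)$ and $6/(9-x^2-y^2)$ at these points.

\subsection{Dynamic case}\label{subsec:dynamic_example}

Take $n=1$, any connected graph and any $\thu\geq1$. At every node, let $\mf{P}_i[0]=1$ and $\mf{P}_i[k]=2\thu$ for $k\geq1$. Assumption~\ref{as:bounded} holds, but $\cC_i[1]=[0,1/\thu]$ is not contained in $\cC^*[1]=[0,1/(2\thu)]$. Hence, the rate bound cannot be dropped from item~1).

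\section{Conclusions}\label{sec:conclusions}

We derived the tracking theorem of \cite{Sebastian2025} from a maximum principle: a worst limit of the estimates is shared by all the nodes, and is therefore optimal. The argument treats constant and time-varying inputs together, and it covers non-monotone costs as well as the usual log-determinant and trace. For constant inputs, convergence is exact in the limit but need not end in finite time. Like the original proof, ours relies on compactness and gives no explicit values for $K$ and $\varepsilon$.

\end{document}
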